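# A Short Proof of Asymptotic Normality for Stratified Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratification can lower the variance of estimators computed from a subsample of a massive dataset. Wang, Wang and Hu (2026) support this with a central limit theorem for stratified subsample M-estimators. We give a short, self-contained proof of that theorem. The subsample is treated as one unbiased random measure with small weights, which satisfies a one-line moment inequality. Exponents 1 and 2 in this inequality control the loss and its Hessian uniformly, and exponent $2+\delta$ gives normality. No limit is taken within a stratum, so the number of strata may grow with the subsample size. The loss need not be convex. We also derive the variance-reduction identity and the limit theorem for the pilot-based estimator, and show by example that three conditions left unstated in the original formulation cannot be omitted.

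**Keywords:** Central limit theorem, M-estimation, Stratified subsampling

## 1 Introduction

Fitting a model to a massive dataset is often too expensive, and a common remedy is to fit it to a weighted random subsample. The sampling design is usually chosen to make the asymptotic variance of the resulting estimator small, so a central limit theorem is the basis of the method. Such theorems are available for logistic regression (Wang et al., 2018), generalized linear models (Ai et al., 2021), and M-estimation with a convex loss (Wang et al., 2022).

Stratified designs have their own large-sample theory. For instance, Krewski and Rao (1981) and Bickel and Freedman (1984) proved asymptotic normality with many strata, while Wooldridge (1999) studied weighted M-estimators under variable probability sampling. Han and Wellner (2021) developed empirical process methods for survey designs with inclusion probabilities bounded away from zero; see Popov (2026) for a correction. Wang, Wang and Hu (2026), henceforth WWH, combined stratification with data-dependent subsampling probabilities. Their Theorem 1 states that the estimator is consistent and asymptotically normal around the full-data estimator, and it underlies their maximum-variance-reduction stratification (MVRS).

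This paper gives a simpler proof of that theorem. The only earlier proof we know, that of WWH, combines a Taylor expansion with four lemmas: a comparison of stratified and unstratified variances, a consistency argument, a separate analysis of the Hessian, and a central limit theorem in each stratum. We keep the Taylor expansion and replace the four lemmas by consequences of one inequality that does not involve the strata. After that inequality is established, the strata reappear only in the computation of the covariance matrix.

The ingredients are classical. The unbiased weighting is that of Hansen and Hurwitz (1943), and treating all strata in a single limit theorem follows Krewski and Rao (1981) and Bickel and Freedman (1984). Our uniform law uses the finite-valued approximation behind the law of large numbers of Mourier (1953); see Spencer and Miller (2022) for related results on randomly weighted sums. The use of uniform laws for estimators defined by minimization goes back at least to Jennrich (1969), and the characteristic function bound comes from the textbook proof of Lyapunov's theorem (Billingsley, 1995, Section 27). Our contribution is the short route from these ideas to the theorem of WWH. We prove each of them in the form needed.

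Section 2 sets out the framework and states the main theorem and the variance comparison. Section 3 treats the practical MVRS estimator, and Section 4 concludes. Proofs and counterexamples are in the Appendix, where Appendix A contains the whole proof of the main theorem.

## 2 Theoretical Framework and Main Results

### 2.1 Stratified Subsampling Framework

Let $X_1,\dots,X_N$ be independent with law $P$ and empirical measure $\mathbb P_N$. We write $\mu f$ for the integral of $f$ under $\mu$, and $\mathbb P_Nf=N^{-1}\sum_if_i$ also for an array $(f_i)_{i\le N}$. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $v^{\otimes2}=vv^{\rm T}$.

The loss $l(x;\theta)$, $\theta\in\Theta\subset\mathbb R^d$, is measurable in $x$ and twice continuously differentiable in $\theta$, with gradient $\dot l$ and Hessian $\ddot l$. The full-data estimator $\hat\theta_N$ minimizes $\mathbb P_Nl(\theta)$. Put
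$$
H_N=\mathbb P_N\ddot l(\hat\theta_N),\qquad \varphi_i=H_N^{-1}\dot l(X_i;\hat\theta_N).
$$

A design consists of positive probabilities $\pi_1,\dots,\pi_N$ summing to one, a partition of $\{1,\dots,N\}$ into nonempty strata $I_1,\dots,I_k$, and sample sizes $n_1,\dots,n_k$. All of these may depend on the data and on auxiliary variables. Let $\Pi_j=\sum_{i\in I_j}\pi_i$ and $w_i=(N\pi_i)^{-1}$. For a nominal subsample size $n$, the integer $n_j$ is a rounding of $n\Pi_j$. Let $\mathcal F$ be the $\sigma$-field of everything determined before the subsample is drawn, and write $\mathbb E^*=\mathbb E(\cdot\mid\mathcal F)$.

From stratum $j$ we draw $n_j$ indices with replacement, with probabilities $\pi_i/\Pi_j$. All draws are independent given $\mathcal F$. List them in one sequence, and suppose that draw $t$ comes from stratum $j(t)$ and selects index $i(t)$. Define
$$
\hat{\mathbb P}f=\sum_t a_tf_{i(t)},\qquad a_t=\frac{\Pi_{j(t)}}{n_{j(t)}}\,w_{i(t)},\qquad \hat\theta_n^{\rm str}=\arg\min_{\theta\in\Theta}\hat{\mathbb P}l(\theta). \tag{1}
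$$
This is the estimator of WWH, whose objective is a constant multiple of $\hat{\mathbb P}l$. Any measurable choice of minimizers is allowed.

**Assumption 1.** $\Theta$ is compact and convex.

**Assumption 2.** The risk $Pl(\theta)$ has a unique minimizer $\theta_0$, which is interior to $\Theta$, and $Pl^2(\theta_0)<\infty$.

**Assumption 3.** $P\|\dot l(\theta_0)\|^2<\infty$, and $\mathbb P_N\|\dot l(\hat\theta_N)\|^{2+\delta}=O_p(1)$ for some $\delta>0$.

**Assumption 4.** $P\|\ddot l(\theta_0)\|^2<\infty$ and $H_0=P\ddot l(\theta_0)$ is positive definite. Each entry of $\ddot l(x;\cdot)$ is Lipschitz with constant $c(x)$, where $Pc^2<\infty$.

**Assumption 5.** $K=\max_iw_i=O_p(1)$.

**Assumption 6.** For all $j$, $n_j\ge1$ and $|n_j-n\Pi_j|\le1$. Moreover, $\Delta=\sum_j|n_j/n-\Pi_j|=o_p(1)$.

Assumptions 1–5 correspond to those of WWH, and we compare them after Theorem 1. Assumption 6 allows both nearest-integer and largest-remainder rounding. Since
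$$
\Delta\le\min\Big\{\frac kn,\ \max_j\Big|\frac{n_j}{n\Pi_j}-1\Big|\Big\}, \tag{2}
$$
the condition on $\Delta$ holds whenever $k=o(n)$. For fixed $k$, the requirement $n_j\ge1$ can also be dropped (Remark 1 in Appendix A).

### 2.2 Asymptotics for the Stratified Estimator

With $m_j=N^{-1}\sum_{i\in I_j}\varphi_i$, the covariance matrix of WWH is
$$
\mathbf V_N^{\rm str}=\sum_{j=1}^kV_j,\qquad V_j=\sum_{i\in I_j}\pi_i\Big(w_i\varphi_i-\frac{m_j}{\Pi_j}\Big)^{\otimes2}. \tag{3}
$$
We write $\iota=\sqrt{-1}$.

**Theorem 1.** *Let Assumptions 1–6 hold and let $n,N\to\infty$. Then $\hat\theta_n^{\rm str}-\hat\theta_N=O_p(n^{-1/2})$, and for every $\mathcal F$-measurable vector $s=O_p(1)$,*
$$
\mathbb E^*\exp\{\iota\sqrt n\,s^{\rm T}(\hat\theta_n^{\rm str}-\hat\theta_N)\}-\exp(-s^{\rm T}\mathbf V_N^{\rm str}s/2)=o_p(1). \tag{4}
$$
*If also $\|(\mathbf V_N^{\rm str})^{-1}\|=O_p(1)$, then*
$$
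\sqrt n\,(\mathbf V_N^{\rm str})^{-1/2}(\hat\theta_n^{\rm str}-\hat\theta_N)\to\mathbb N(0,\mathbf I)\quad\text{in distribution}. \tag{5}
$$

The theorem of WWH has appeared on arXiv in two forms. The earlier form does not assume a convex loss. It leaves unstated three conditions that appear above: that $\theta_0$ is interior, that $\mathbf V_N^{\rm str}$ is nondegenerate, and that $\Theta$ is convex. Appendix D shows that (5) is false if any one of them is deleted, so that form needs amending before it can be proved. Remark 2 gives alternatives to the convexity of $\Theta$. The earlier form also prints the Lipschitz condition for the squared entries of $\ddot l$. We follow its proof, which uses the entries themselves.

The revised form still takes interiority for granted. It assumes a convex $\Theta$, a convex loss, a positive-definite limit for $\mathbf V_N^{\rm str}$, $n_j\ge1$, and $\max_j|n_j/(n\Pi_j)-1|=o_p(1)$. A convex risk with a positive-definite Hessian has a unique minimizer, so by (2) this form is a special case of Theorem 1. Our comments on the proof of WWH refer to the earlier version; from the revision we have used only the statements.

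Without stratification, the covariance matrix is $\mathbf V_N^{\rm sub}=\mathbb P_N(w\varphi^{\otimes2})$ (Wang et al., 2022). The gain from stratification is given by the classical analysis-of-variance identity.

**Theorem 2.** *For every design, $\mathbf V_N^{\rm sub}-\mathbf V_N^{\rm str}=\sum_{j}m_j^{\otimes2}/\Pi_j$, which is positive semidefinite.*

When $\hat\theta_N$ is interior, $\sum_jm_j=0$, and this matrix is the variance of a vector that equals $m_j/\Pi_j$ with probability $\Pi_j$. This is Theorem 2 of WWH, with their density ratio evaluated on strata as in their proof.

## 3 The Practical MVRS Estimator

The ideal MVRS design takes a leading unit eigenvector $u$ of $\mathbb P_N\varphi^{\otimes2}$. It forms $I_1,\dots,I_k$ by cutting the values $u^{\rm T}\varphi_i$ at their $j/k$ sample quantiles. Let $\mathbf V_N^{\rm mvrs}$ be the matrix (3) for these strata and the probabilities $\pi_i$.

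The practical design starts from a uniform pilot sample of size $n_0$, with empirical measure $\tilde{\mathbb P}$. Let $\tilde\theta$ minimize $\tilde{\mathbb P}l(\theta)$, put $\tilde\varphi(x)=\{\tilde{\mathbb P}\ddot l(\tilde\theta)\}^{-1}\dot l(x;\tilde\theta)$, and let $\tilde u$ be a leading unit eigenvector of $\tilde{\mathbb P}\tilde\varphi^{\otimes2}$. Cutting the $N$ values $\tilde u^{\rm T}\tilde\varphi(X_i)$ at their sample quantiles gives strata $\tilde I_j$. The estimator $\hat\theta_n^{\rm mvrs}$ is (1) for these strata, probabilities $\tilde\pi_i$ that may depend on the pilot, and sizes with $|\tilde n_j-n\tilde\Pi_j|\le1$. Tildes mark the quantities of this design.

Let $\varphi_0(x)=H_0^{-1}\dot l(x;\theta_0)$, and let $u_0$ be a leading unit eigenvector of $P\varphi_0^{\otimes2}$. If $u$ or $\tilde u$ has a negative inner product with $u_0$, we number its strata in reverse order.

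**Theorem 3.** *Let Assumptions 1–5 hold with $k$ fixed. Suppose that*

*(a) the largest eigenvalue of $P\varphi_0^{\otimes2}$ is simple, and the distribution function of $u_0^{\rm T}\varphi_0(X)$ is continuous with positive density at its $j/k$ quantiles, $0<j<k$;*

*(b) $\max_i|\tilde w_i-w_i|=o_p(1)$ and $\max_j|\tilde\Pi_j-\Pi_j|=o_p(1)$;*

*(c) $\|(\mathbf V_N^{\rm mvrs})^{-1}\|=O_p(1)$.*

*Then $\sqrt n\,(\mathbf V_N^{\rm mvrs})^{-1/2}(\hat\theta_n^{\rm mvrs}-\hat\theta_N)\to\mathbb N(0,\mathbf I)$ in distribution as $n_0,n,N\to\infty$.*

Conditions (a)–(c) come from the revised Theorem 3 of WWH. Their additional fourth-moment condition is not needed.

## 4 Conclusion and Discussion

Asymptotic normality under stratified subsampling rests on three properties: the draws are conditionally independent, the weighted measure is unbiased, and each weight is of order $1/n$. Working with these properties removes the variance comparison from the proof and lets one lemma handle both consistency and the Hessian. It also avoids limit theorems within strata, which require each $n_j$ to diverge and each within-stratum covariance to be invertible. For example, Theorem 1 covers the design with $k=n$, $\Pi_j=1/n$ and one draw per stratum.

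The case in which $\mathbf V_N^{\rm str}$ degenerates deserves further study. Statement (4) remains valid there, but it does not identify the faster rate of convergence in the degenerate directions.

## Appendix A: Proof of Theorem 1

Lemma 1 is the moment inequality, and Lemma 2 turns it into a uniform law of large numbers. Put $\rho_j=n\Pi_j/n_j$. Assumption 6 gives $|\rho_j-1|\le1/n_j\le1$.

**Lemma 1.** *For any $\mathcal F$-measurable array $(f_i)$ and any $q\ge1$,*
$$
\mathbb E^*\hat{\mathbb P}f=\mathbb P_Nf,\qquad \sum_t\mathbb E^*|a_tf_{i(t)}|^q\le(2K/n)^{q-1}\,\mathbb P_N|f|^q.
$$

*Proof.* The $n_j$ draws from stratum $j$ contribute
$$
n_j\sum_{i\in I_j}\frac{\pi_i}{\Pi_j}\cdot\frac{\Pi_j}{n_j}w_if_i=\frac1N\sum_{i\in I_j}f_i
$$
to $\mathbb E^*\hat{\mathbb P}f$, which proves the identity. Since $a_t=\rho_{j(t)}w_{i(t)}/n\le2K/n$, we have $a_t^q\le(2K/n)^{q-1}a_t$. Now apply the identity to $|f|^q$. ∎

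**Lemma 2.** *Let $f(x;\theta)$ be a fixed real function, measurable in $x$ and continuous in $\theta$, with $P\sup_\Theta|f|<\infty$. Then $Pf$ is continuous, and $\sup_\Theta|\mu f-Pf|=o_p(1)$ for $\mu=\mathbb P_N$ and for $\mu=\hat{\mathbb P}$.*

*Proof.* Continuity follows from dominated convergence. By Lemma 1, both measures satisfy $\mathbb E\,\mu h=Ph$ for fixed $h\ge0$. Both also satisfy $\mu(B)\to P(B)$ in probability for each measurable set $B$. This follows from Chebyshev's inequality, since $\mathbb P_N(B)$ has variance at most $1/N$, and $\hat{\mathbb P}(B)$ has conditional mean $\mathbb P_N(B)$ and conditional variance at most $2K/n$ (take $q=2$).

Let $g_1,g_2,\dots$ be dense in the space $C(\Theta)$ with the supremum norm $\|\cdot\|_\infty$. Let $g(x)=\sum_{r\le R}\mathbb I_{B_r}(x)g_r$ be the first of $g_1,\dots,g_R$ nearest to $f(x;\cdot)$. Given $\eta>0$, dominated convergence provides an $R$ with $P\|f-g\|_\infty\le\eta$. Then
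$$
\|\mu f-Pf\|_\infty\le\sum_{r\le R}|\mu(B_r)-P(B_r)|\,\|g_r\|_\infty+(\mu+P)\|f-g\|_\infty .
$$
The sum is $o_p(1)$, and the last term has expectation at most $2\eta$. Apply Markov's inequality and let $\eta\downarrow0$. ∎

**Proof of Theorem 1.** Put $p=2+\min(\delta,1)$. Assumption 4 gives a square-integrable bound for $\sup_\Theta\|\ddot l\|$. Integrating twice along segments from $\theta_0$, and using Assumptions 2 and 3, we obtain a function $G$ with
$$
\sup_{\theta\in\Theta}\{|l(x;\theta)|+\|\dot l(x;\theta)\|+\|\ddot l(x;\theta)\|\}\le G(x),\qquad PG^2<\infty. \tag{A.1}
$$
Thus Lemma 2 applies to $l$ and to the entries of $\ddot l$.

*Step 1: linearization.* If $\vartheta$ minimizes $\mu l$, then $Pl(\vartheta)-Pl(\theta_0)\le2\|\mu l-Pl\|_\infty=o_p(1)$. The risk is continuous on a compact set and has a unique minimizer, so $\hat\theta_N$ and $\hat\theta_n^{\rm str}$ both tend to $\theta_0$ in probability. By Lemma 2 again, $H_N$ and
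$$
\bar H=\int_0^1\hat{\mathbb P}\ddot l\{\hat\theta_N+\lambda(\hat\theta_n^{\rm str}-\hat\theta_N)\}\,d\lambda
$$
both tend to $H_0$ in probability.

We may therefore work on the $\mathcal F$-measurable event that $\hat\theta_N$ is interior and $H_N$ is invertible. There $\mathbb P_N\varphi=0$, and Assumption 3 gives $\mathbb P_N\|\varphi\|^p=O_p(1)$. By Lemma 1 with $q=2$, the vector $Z=\sqrt n\,\hat{\mathbb P}\varphi$ satisfies $\mathbb E^*Z=0$ and $\mathbb E^*\|Z\|^2\le2K\,\mathbb P_N\|\varphi\|^2$. Hence $Z=O_p(1)$.

With probability tending to one, $\bar H$ is invertible and $\hat\theta_n^{\rm str}$ is interior, so that $0=\hat{\mathbb P}\dot l(\hat\theta_N)+\bar H(\hat\theta_n^{\rm str}-\hat\theta_N)$. Consequently,
$$
\sqrt n(\hat\theta_n^{\rm str}-\hat\theta_N)=-\bar H^{-1}H_NZ=-Z+o_p(1), \tag{A.2}
$$
which proves the stated rate.

*Step 2: normal approximation.* Let $\xi$ be a centered real variable with variance $\sigma^2$. By Taylor's formula, $\mathbb Ee^{\iota\xi}$ and $e^{-\sigma^2/2}$ differ from $1-\sigma^2/2$ by at most $\mathbb E\min(\xi^2,|\xi|^3)$ and $\min(\sigma^2,\sigma^4)$, respectively. Both bounds are at most $\mathbb E|\xi|^p$. Telescoping a product of factors of modulus at most one gives, for independent centered $\xi_t$ with variances $\sigma_t^2$,
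$$
\big|\mathbb Ee^{\iota\sum_t\xi_t}-e^{-\sum_t\sigma_t^2/2}\big|\le2\sum_t\mathbb E|\xi_t|^p .
$$
Apply this, given $\mathcal F$, to the centered versions of $-\sqrt n\,a_ts^{\rm T}\varphi_{i(t)}$, whose sum is $-s^{\rm T}Z$. Centering multiplies a $p$th absolute moment by at most $2^p$. If $W$ denotes the conditional covariance matrix of $Z$, Lemma 1 with $q=p$ yields
$$
\big|\mathbb E^*e^{-\iota s^{\rm T}Z}-e^{-s^{\rm T}Ws/2}\big|\le2^{p+1}\|s\|^p(2K)^{p-1}n^{1-p/2}\,\mathbb P_N\|\varphi\|^p=o_p(1). \tag{A.3}
$$

*Step 3: rounding.* For a draw from stratum $j$, the vector $w_{i(t)}\varphi_{i(t)}$ has conditional mean $m_j/\Pi_j$ and covariance $V_j/\Pi_j$. Hence $W=\sum_j\rho_jV_j$, which equals $\mathbf V_N^{\rm str}$ when no rounding is needed.

In general, put $b_i=|\rho_j-1|\le1$ for $i\in I_j$. Since $|I_j|/N\le K\Pi_j$,
$$
\mathbb P_Nb\le K\sum_j\Pi_j|\rho_j-1|=K\sum_j\rho_j|\Pi_j-n_j/n|\le2K\Delta .
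$$
Bounding a variance by a second moment gives $\|V_j\|\le\operatorname{tr}V_j\le KN^{-1}\sum_{i\in I_j}\|\varphi_i\|^2$. By Hölder's inequality and $b_i\le1$,
$$
\|W-\mathbf V_N^{\rm str}\|\le K\,\mathbb P_N(b\|\varphi\|^2)\le K(2K\Delta)^{1-2/p}(\mathbb P_N\|\varphi\|^p)^{2/p}=o_p(1). \tag{A.4}
$$

Equations (A.2)–(A.4) and bounded convergence give (4). For (5), take $s=(\mathbf V_N^{\rm str})^{-1/2}v$ with $v\in\mathbb R^d$ fixed, take expectations in (4), and apply Lévy's continuity theorem. ∎

**Remark 1 (unsampled strata).** Let $k$ be fixed, and let $U$ be the union of any strata with $n_j=0$, which contribute nothing to (1). Each has $\Pi_j\le1/n$, so $|U|/N\le Kk/n$. Lemma 1 holds with $\mathbb P_N$ restricted to the complement of $U$. Lemma 2 is unaffected, because $\mathbb E\,\hat{\mathbb P}h\le Ph$ suffices and the conditional mean of $\hat{\mathbb P}(B)$ moves by at most $|U|/N$. Hölder's inequality gives $\mathbb P_N(\|\varphi\|^2\mathbb I_U)=o_p(1)$. Thus these strata contribute $o_p(1)$ to (3), and
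$$
\|\mathbb E^*Z\|^2\le (n|U|/N)\,\mathbb P_N(\|\varphi\|^2\mathbb I_U)=o_p(1).
$$
The proof then applies with $Z-\mathbb E^*Z$ in place of $Z$.

**Remark 2 (non-convex parameter spaces).** The segment defining $\bar H$ lies in a ball about $\theta_0$ inside $\Theta$ with probability tending to one, so convexity of $\Theta$ is used only for (A.1). Theorem 1 therefore holds for any compact $\Theta$ with $P\sup_\Theta|l|<\infty$. It also holds for any compact $\Theta$ if the loss is convex on a convex set containing $\Theta$. In that case, run the proof on a closed ball about $\theta_0$. With probability tending to one, both minimizers over the ball are interior and have positive-definite Hessians, so they are the unique global minimizers.

## Appendix B: Proof of Theorem 2

Since $\sum_{i\in I_j}\pi_iw_i\varphi_i=m_j$, expanding the square in (3) and summing over $j$ gives
$$
\mathbf V_N^{\rm str}=\mathbb P_N(w\varphi^{\otimes2})-\sum_jm_j^{\otimes2}/\Pi_j. \tag{A.5}
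$$
This is the assertion. ∎

## Appendix C: Proof of Theorem 3

We first show that the ideal and practical strata differ on a vanishing fraction of the data. We then compare their covariance matrices through (A.5).

Lemma 2 holds for $\tilde{\mathbb P}$. Indeed, a pilot drawn with replacement is the uniform design with one stratum, and a pilot drawn without replacement is an i.i.d. sample from $P$. By (A.1), the lemma applies to $l$, $\ddot l$ and $\dot l^{\otimes2}$. Hence $\tilde\theta\to\theta_0$ and $\tilde{\mathbb P}\ddot l(\tilde\theta)\to H_0$ in probability, and both $\tilde{\mathbb P}\tilde\varphi^{\otimes2}$ and $\mathbb P_N\varphi^{\otimes2}$ tend to $P\varphi_0^{\otimes2}$. By (a), $u$ and $\tilde u$ tend to $u_0$ up to sign. We treat the positive sign. For the other, the same argument applies to $-u_0$, whose limiting strata are almost surely the same in reverse order.

Either stratification variable has the form $S_i=\beta^{\rm T}\dot l(X_i;\vartheta)$, where $\vartheta\to\theta_0$ and $\beta\to\beta_0=H_0^{-1}u_0$ in probability. With $S_i^0=u_0^{\rm T}\varphi_0(X_i)$, (A.1) gives
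$$
\mathbb P_N|S-S^0|\le(\|\beta-\beta_0\|+\|\beta_0\|\,\|\vartheta-\theta_0\|)\,\mathbb P_NG=o_p(1).
$$
Fix $\eta>0$, so that $\gamma=\mathbb P_N(|S-S^0|>\eta)=o_p(1)$. Let $q_j$ be the population $j/k$ quantile of $S^0$, and let $\hat q_j$ be the sample $j/k$ quantile of $S$. By (a) and the law of large numbers, with probability tending to one,
$$
\begin{aligned}
\mathbb P_N(S\le q_j-2\eta)&\le\mathbb P_N(S^0\le q_j-\eta)+\gamma<j/k,\\
\mathbb P_N(S\le q_j+2\eta)&\ge\mathbb P_N(S^0\le q_j+\eta)-\gamma>j/k.
\end{aligned}
$$
On this event $|\hat q_j-q_j|\le2\eta$. The indicators of $S_i\le\hat q_j$ and $S_i^0\le q_j$ can then differ only if $|S_i-S_i^0|>\eta$ or $|S_i^0-q_j|\le3\eta$. The fraction of such indices is at most $P(|S^0-q_j|\le3\eta)+o_p(1)$, and the first term vanishes as $\eta\downarrow0$. Applying this to both designs gives
$$
|I_j\triangle\tilde I_j|/N=o_p(1),\qquad |I_j|/N=1/k+o_p(1).
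$$

Since $\Pi_j\ge|I_j|/(NK)$, condition (b) shows that $1/\Pi_j$ and $1/\tilde\Pi_j$ are $O_p(1)$. For $\tilde m_j=N^{-1}\sum_{i\in\tilde I_j}\varphi_i$, the Cauchy–Schwarz inequality gives
$$
\|\tilde m_j-m_j\|^2\le\frac{|I_j\triangle\tilde I_j|}{N}\,\mathbb P_N\|\varphi\|^2=o_p(1).
$$
Also $m_j=O_p(1)$, and $\|\mathbb P_N\{(\tilde w-w)\varphi^{\otimes2}\}\|\le\max_i|\tilde w_i-w_i|\,\mathbb P_N\|\varphi\|^2=o_p(1)$. By (A.5) and (b), the matrix (3) of the practical design therefore equals $\mathbf V_N^{\rm mvrs}+o_p(1)$.

The practical design satisfies Assumption 5 by (b). It satisfies Assumption 6 with probability tending to one, because $k$ is fixed and $n\tilde\Pi_j\to\infty$ in probability. Include the pilot in $\mathcal F$ and apply (4) with $s=(\mathbf V_N^{\rm mvrs})^{-1/2}v$. Taking expectations and using Lévy's theorem completes the proof. ∎

## Appendix D: Counterexamples

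Each example violates exactly one of the three conditions discussed after Theorem 1, and satisfies Assumptions 1–5 of the earlier version of WWH. In each, (5) fails. We take $d=1$ and $N=n^3$, and write $\bar X$ for the full-data mean.

Unless stated otherwise, $l(x;\theta)=(x-\theta)^2/2$, $\Theta=[0,1]$, $k=1$ and $\pi_i=1/N$. Under this uniform design, no index is drawn twice with probability tending to one, and given that event the subsample is i.i.d. from $P$.

**Example 1 (boundary minimizer).** Let $X$ be standard normal, so that $\theta_0=0$. Both estimators are positive parts of sample means, and $\mathbf V_N^{\rm str}\to1$. Since $\sqrt n\,\hat\theta_N=o_p(1)$, the left side of (5) converges to the positive part of a standard normal variable.

**Example 2 (degenerating covariance).** Let $X$ be Bernoulli$(1/2)$ and stratify by the value of $X$. Take $\pi_1=2/(N+1)$ and $\pi_i=1/(N+1)$ for $i>1$. Apart from index 1, $w_i\varphi_i$ is constant on each stratum. If $\Pi$ is the weight of the stratum containing index 1, then
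$$
\mathbf V_N^{\rm str}=\pi_1\Big(1-\frac{\pi_1}{\Pi}\Big)\Big\{\frac{N+1}{2N}(\bar X-X_1)\Big\}^2=\frac{1+o_p(1)}{8N}.
$$
So $\mathbf V_N^{\rm str}$ is invertible with probability tending to one. Index 1 is drawn with probability tending to zero. When it is not drawn, $\hat\theta_n^{\rm str}=(N\bar X+X_1)/(N+1)$, which is within $1/N$ of $\hat\theta_N=\bar X$. The left side of (5) is therefore $O_p(\sqrt{n/N})=o_p(1)$.

**Example 3 (compact but non-convex $\Theta$).** Let $X$ be uniform on $(0,1)$, let $\Theta=[0,1]\cup\{2\}\cup\{2+1/m:m=1,2,\dots\}$, and put $M(x)=\lfloor x^{-2}\rfloor$. Take $l(x;\theta)=(x-\theta)^2/2-r(x;\theta)$, where $r(x;\cdot)$ is smooth, equals $M(x)^{3/2}$ near $2+1/M(x)$, and vanishes near the rest of $\Theta$.

On $\Theta$, the derivatives of $l$ are those of the quadratic loss, and $l(\cdot;\theta)$ is bounded for each $\theta$. Since $P(M\ge m)=m^{-1/2}$, we have $P(M=m)\le m^{-3/2}/2$. Hence $Pr(\theta)\le1/2$, and the risk has the unique minimizer $\theta_0=1/2$.

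In an i.i.d. sample of size $\nu$, the largest value of $M$ exceeds $\nu^{3/2}$ with probability tending to one. The sample average of $r$ at the corresponding point of $\Theta$ then exceeds $\nu^{5/4}$. That average is zero on $[0,1]\cup\{2\}$, and it is at most $\nu$ at $2+1/m$ when $m\le\nu^{2/3}$. The quadratic term is bounded, so with probability tending to one the minimizer lies within $\nu^{-2/3}$ of 2. Taking $\nu=n$ and $\nu=N$ gives $\sqrt n(\hat\theta_n^{\rm str}-\hat\theta_N)=o_p(1)$, whereas $\mathbf V_N^{\rm str}\to1/12$.
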